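# A Sine-Squared Law for Active Fine-Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** *How many more labels does greedy data selection need than the best possible selection?* We answer this for information-based transductive learning (ITL), for every Gaussian process, target space and sample space, without assuming submodularity. Let $\kappa$ bound the signal-to-noise ratio of one observation, and let $\tau=n/((1+\kappa)m)$. After $n$ rounds, ITL holds at least a fraction $\sin^2(\min\{\sqrt\tau,\pi/2\})$ of the target information in the best design of size $m$. Thus $\frac{\pi^2}{4}(1+\kappa)$ times as many labels suffice to reach the optimum itself. The whole curve is tight, including the constant $\pi^2/4$. The same argument shows that single-target ITL matches every adaptive learner in worst-case risk over a reproducing kernel Hilbert space ball, at a constant-factor cost in labels. It also determines how many unlabeled reference examples are needed to select data for an unknown test distribution.

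## 1 Introduction

Fine-tuning on a small budget requires choosing the few examples that say most about the task. Hübotter et al. (2024a) formalize this as *transductive active learning*: a function $f$ is to be learned on a target space $\mathcal A$ from noisy observations in a sample space $\mathcal S$. Their rule, ITL, goes back to MacKay (1992). It repeatedly takes the observation that is most informative about the targets.

The theory of this rule is weakest where the rule is most useful. The convergence proof of Hübotter et al. (2024a) takes $\mathcal S\subseteq\mathcal A$. With constant noise, ITL is then uncertainty sampling and ignores the targets. Their experiments instead have $\mathcal A\cap\mathcal S=\emptyset$. Later analyses cover this case by assuming that the objective is submodular or nearly so (Hübotter et al., 2024b; 2025). Submodularity fails, for example, when two observations share a nuisance that cancels once both are seen.

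**Instance-optimal data selection.** We compare ITL with the best design for the instance at hand:

> *How many rounds does ITL need to learn as much about $\mathcal A$ as any $m$ observations could?*

Even submodularity would not settle this. It gives a fraction $1-e^{-n/m}$ of the optimum (Nemhauser et al., 1978), which never reaches one. The missing fraction matters because the optimum may itself be close to the irreducible uncertainty. We show that Gaussian models obey a different law, which reaches one after finitely many rounds.

**Contributions**

- We prove the sine-squared law for ITL and its common variants (Theorem 3.1) and show that it is tight (Theorem 3.2). It does not depend on $|\mathcal A|$, $|\mathcal S|$, the dimension or any condition number.
- In the agnostic setting, single-target ITL with $6.71(1+\kappa)m$ labels has worst-case risk no larger than that of any adaptive procedure with $m$ labels (Theorem 3.3).
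- Knowing the test distribution only through $M$ reference examples costs an excess risk of order $m\log(M)/M$, with a matching lower bound (Theorem 4.1).
- As a by-product, we find the optimal constant in the oracle inequality of Barron et al. (2008) for the orthogonal greedy algorithm (Corollary B.4).

## 2 Preliminaries

Let $\mathcal A,\mathcal S\subseteq\mathcal X$ be finite and let $f\sim\mathcal{GP}(0,k)$. A known nonzero mean changes nothing. Observing $x$ returns $y_x=f(x)+\varepsilon_x$, with independent centered Gaussian noise of variance $\rho^2(x)>0$. A *design* is a finite multiset in $\mathcal S$. As in Hübotter et al. (2024a), repeated points receive independent noise.

We write $\sigma_X^2(x)=\mathrm{Var}[f(x)\mid y_X]$. For a sequence $x_1,x_2,\dots$, let $X_t=\{x_1,\dots,x_t\}$ and $\sigma_t=\sigma_{X_t}$. Define
$$\kappa=\max_{x\in\mathcal S}\frac{k(x,x)}{\rho^2(x)},\qquad \gamma_{\mathcal A,\mathcal S}(m)=\max_{|B|\le m}\mathrm I(f_{\mathcal A};y_B).$$
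Posterior covariances depend only on the observed locations, so adaptive policies cannot exceed $\gamma_{\mathcal A,\mathcal S}(m)$ either.

**Measures of uncertainty.** Let $F$ be a centered random vector such that $(F,f)$ is jointly Gaussian and independent of the observation noise. An *elementary objective* is
$$\psi(X)=\Phi(\mathrm{Var}[F])-\Phi(\mathrm{Var}[F\mid y_X]),\qquad \Phi\in\{\operatorname{tr},\ \log\det\}.$$
For $\log\det$ we first drop linearly dependent coordinates of $F$, so that $\psi(X)=2\,\mathrm I(F;y_X)$. An *admissible objective* is a nonnegative sum or integral of elementary ones. The marginal gain of $z$ after $t$ rounds is $\Delta_t(z)=\psi(X_t\cup\{z\})-\psi(X_t)$.

## 3 Main Results on Transductive Active Learning

The greedy rule for $\psi$ picks $x_{t+1}\in\arg\max_{x\in\mathcal S}\Delta_t(x)$, with ties broken arbitrarily. The main example is
$$x_{t+1}\in\arg\max_{x\in\mathcal S}\ \mathrm I(f_{\mathcal A};y_x\mid y_{X_t}).\tag{ITL}$$
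Admissible objectives also include:

- the noisy-target objective $\mathrm I(y_{\mathcal A};y_X)$ implemented by Hübotter et al. (2024a);
- the reduction in total target variance, used by VTL and SIFT (Hübotter et al., 2024b; 2025);
- the mean marginal information gain (MacKay, 1992; Bickford Smith et al., 2023).

### 3.1 Gaussian Process Setting

Write $\mathsf s(\tau)=\sin^2\big(\min\{\sqrt\tau,\pi/2\}\big)$.

**Theorem 3.1 (Sine-squared law).** *For all $n,m\ge1$, ITL satisfies*
$$\mathrm I(f_{\mathcal A};y_{X_n})\ \ge\ \mathsf s\!\left(\frac{n}{(1+\kappa)m}\right)\gamma_{\mathcal A,\mathcal S}(m).$$
*In particular,*
$$n\ge\frac{\pi^2}{4}(1+\kappa)\,m\quad\Longrightarrow\quad \mathrm I(f_{\mathcal A};y_{X_n})\ge\gamma_{\mathcal A,\mathcal S}(m).$$
*More generally, the greedy rule for any admissible $\psi$ satisfies $\psi(X_n)\ge\mathsf s(n/c_n(B))\,\psi(B)$ for every nonempty design $B$, where*
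$$c_n(B)=\sum_{z\in B}c_n(z),\qquad c_n(z)=1+\frac1n\sum_{t=0}^{n-1}\frac{\sigma_t^2(z)}{\rho^2(z)}\le1+\kappa .$$

The proof is in Appendices B.1 and B.2. ITL does not know $m$, so one run competes with the optimal designs of all sizes, although these need not be nested. Moreover, $\mathsf s(\tau)>1-e^{-\tau}$ for all $\tau>0$. The last statement shows that $\kappa$ matters only while the competitor's points remain uncertain.

**Convergence to irreducible uncertainty.** Let $\eta^2_{\mathcal S}(a)=\mathrm{Var}[f(a)\mid f_{\mathcal S}]$, and suppose $C_\infty=\mathrm{Var}[f_{\mathcal A}\mid f_{\mathcal S}]$ is nonsingular. All eigenvalues of $C_\infty^{-1}\mathrm{Var}[f_{\mathcal A}\mid y_{X_n}]$ are at least one, so the largest is at most their product. With $m=\lfloor 4n/(\pi^2(1+\kappa))\rfloor$, Theorem 3.1 therefore gives, for all $a\in\mathcal A$,
$$\sigma_n^2(a)\le\underbrace{\eta^2_{\mathcal S}(a)}_{\text{irreducible}}\cdot\exp\Big(2\underbrace{\big[\mathrm I(f_{\mathcal A};f_{\mathcal S})-\gamma_{\mathcal A,\mathcal S}(m)\big]}_{\text{missed by the best design}}\Big).$$
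Any rate at which some sequence of designs closes the information gap is thus inherited by ITL.

**Theorem 3.2 (Tightness).** *Fix $\tau\in(0,\pi^2/4)$ and $\epsilon>0$, and let $n=\lceil\tau(1+\kappa)m\rceil$. There are instances with one target, unit prior variance on $\mathcal S$ and noise variance $1/\kappa$ on which ITL satisfies:*

*(i) $\mathrm I(f_{\mathcal A};y_{X_n})\le(\sin^2\sqrt\tau+\epsilon)\,\gamma_{\mathcal A,\mathcal S}(m)$, for every sufficiently large $\kappa$ and all large even $m$;*

*(ii) $\mathrm I(f_{\mathcal A};y_{X_n})\le(\tau+\epsilon)\,\gamma_{\mathcal A,\mathcal S}(m)$, for every $\kappa>0$ and all large even $m$.*

We prove this in Appendix B.3. By (i), the function $\mathsf s$ cannot be raised at any point. Together with (ii), the worst-case label overhead of ITL lies between $1+\kappa$ and $\frac{\pi^2}{4}(1+\kappa)$ for every $\kappa$, and is asymptotic to the upper value as $\kappa\to\infty$.

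### 3.2 Agnostic Setting

Now let the ground truth $f^\star$ be a fixed function in the unit ball of the reproducing kernel Hilbert space $\mathcal H_k$. Other radii are covered by rescaling $k$. Let the noise be Gaussian with constant variance $\rho^2$. We take a single target $\mathcal A=\{a\}$, as when fine-tuning to one test point or prompt. Define
$$\mathfrak M_m=\inf\ \sup_{\|f^\star\|_k\le1}\mathbb E\big(\hat f-f^\star(a)\big)^2 .$$
The infimum ranges over all adaptive, randomized ways of making $m$ observations in $\mathcal S$, and over all estimators $\hat f$.

**Theorem 3.3 (Minimax optimality on every instance).** *Let $\mu_n$ be the posterior mean after $n\ge\frac{e\pi^2}{4}(1+\kappa)m$ rounds of ITL. Then*
$$\sup_{\|f^\star\|_k\le1}\mathbb E\big(\mu_n(a)-f^\star(a)\big)^2\ \le\ \sigma_n^2(a)\ \le\ \mathfrak M_m .$$

No constant multiplies the risk, so the statement remains informative when most of the error is irreducible. The proof, in Appendix B.4, builds the hard function from ITL's own trajectory.

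## 4 Fine-Tuning from Few Reference Examples

Hübotter et al. (2024a) linearize a pre-trained network, which gives a kernel $k(x,x')=\phi(x)^\top\phi(x')$. They then select batches for a small sample of reference points from the test distribution. We treat both steps.

**Batch selection.** Their batch selection via conditional embeddings is ITL run on the current posterior. Let $\kappa'$ be the signal-to-noise ratio at the start of the batch. By Theorem 3.1, the batch has at least a fraction $\sin^2\big((1+\kappa')^{-1/2}\big)$ of the optimal information, for arbitrary $\mathcal A$ and $\mathcal S$. This fraction tends to $\sin^2 1\approx0.708$ as $\kappa'\to0$. It exceeds the submodular guarantee $1-1/e$ once $\kappa'\le0.18$.

**How many reference examples are needed?** Suppose $k(x,x)\le1$ on $\mathcal X$, and let $P$ be the unknown test distribution. The Bayes test risk of a design, and the best risk with $m$ labels, are
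$$\mathcal R(X)=\int\sigma_X^2(a)\,dP(a),\qquad \mathcal R_m^\star=\min_{|B|\le m}\mathcal R(B).$$
*Subsampled VTL* receives $K$ reference points in each round and picks the observation that most reduces their average variance. Within a round, the references are independent draws from $P$. Between rounds they may depend on each other arbitrarily. For instance, they may be fresh, fixed, or random subsets of one sample of size $M\ge K$.

**Theorem 4.1 (Price of an unknown test distribution).**

*(i) If $n\ge\frac{3\pi^2}{4}(1+\kappa)m$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ subsampled VTL satisfies*
$$\mathcal R(X_n)\le\mathcal R_m^\star+50(1+\kappa)\,\frac{m\log(16Kn/\delta)}{K}.$$

*(ii) Fix $\kappa>0$ and $r\ge1$. There are $c,C>0$ such that, whenever $M\ge Cm$, some instance with signal-to-noise ratio $\kappa$ has the following property. Every procedure that sees $M$ reference examples and selects a design $X$ with $|X|\le rm$ has, for some $P$,*
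$$\mathbb E\,\mathcal R(X)\ge\mathcal R_m^\star+c\,\frac{m\log(M/m)}{M}.$$

The proof is in Appendix B.5. Fix $\kappa$ and take $K=M$, $\delta=1/M$ and $n=\Theta(m)$. The two bounds then match up to constants whenever $M\ge\max\{Cm,m^{1.01}\}$. Up to the logarithm, excess risk $\epsilon$ takes $1/\epsilon$ unlabeled references per label, whatever the pool size and embedding dimension.

## 5 Related Work

**Transductive active learning.** Selecting data for specified predictions goes back to MacKay (1992); see also Yu et al. (2006) and Bickford Smith et al. (2023). The guarantees of Hübotter et al. (2024a;b; 2025), and their use by Gao et al. (2026), rest on submodularity or a weak form of it. Hübotter et al. (2024a) also leave a tight analysis of subsampled targets open.

**Greedy experimental design.** Das and Kempe (2018) extend the bound of Nemhauser et al. (1978) through the submodularity ratio. Bian et al. (2017), Chamon and Ribeiro (2017) and Harshaw et al. (2019) bound such ratios for variance reduction in terms of the signal-to-noise ratio. Jagalur-Mohan and Marzouk (2021) give spectral bounds for non-submodular information gain. Most recently, Mussmann (2026) showed that greedy A-optimal design without repeats has risk at most $\kappa+1.582$ times the optimum, and that linear dependence on $\kappa$ is necessary.

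These analyses show that each step closes a fraction of the remaining gap. They therefore need a factor $\log(1/\epsilon)$ more samples to come within $\epsilon$ of the optimum (see also Liberty and Sviridenko, 2017). Theorem 3.1 reaches the optimum, covers the log-determinant and gives the sharp curve.

**Greedy approximation.** The closest technical precedent is the oracle inequality of Barron et al. (2008, Theorem 2.3), which has constant $4$. Its remainder term can be charged to the competitor's observation noise, and this observation motivated our work. Their recursion compares consecutive residuals in a fixed norm. Our proof averages all residuals with sine weights, and uses a matrix inequality to handle the changing norm of ITL. The duality step follows Elfving (1952) in spirit. The reduction to a one-dimensional subproblem in Theorem 3.3 follows Donoho (1994), combined with Le Cam's two-point method.

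## 6 Limitations

**Model.** The kernel is fixed and the noise is Gaussian, so feature learning is not covered. Theorem 3.3 concerns one target. Theorem 4.1 concerns the variance rule, whose objective is the test risk, and does not cover subsampled ITL.

**Repeated observations.** The sine-squared law uses that a point can be observed again. Without repeats, the case $n=1$ of Lemma B.1, applied to each posterior, still shows that admissible objectives have submodularity ratio at least $1/(1+\kappa)$. We claim nothing stronger there.

**Fixed signal-to-noise ratio.** The curve is exact in the limit $\kappa\to\infty$. For fixed $\kappa$, we determine the worst-case label overhead only within a factor $\pi^2/4$.

## 7 Conclusion and Future Work

ITL needs no submodularity assumption. On every Gaussian instance it reaches the optimal information after at most $\frac{\pi^2}{4}(1+\kappa)$ times the optimal number of labels, rounded up, and no smaller universal constant works. The exact overhead at small $\kappa$ remains open, as does a version of Theorem 3.3 for many targets.

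# Appendices

## A Background

Fix a sequence $x_1,\dots,x_n$ and a vector $F\in\mathbb R^d$ as in Section 2. Put
$$e_t=F-\mathbb E[F\mid y_{X_t}],\qquad C_t=\mathrm{Var}[F\mid y_{X_t}],\qquad k_t(z)=\mathrm{Cov}[F,f(z)\mid y_{X_t}].$$
Write $s\wedge t$ and $s\vee t$ for the minimum and maximum. The conditional expectations are nested orthogonal projections, so
$$\mathbb E[e_se_t^\top]=C_{s\vee t},\qquad \mathbb E[e_tF^\top]=C_t,\qquad \mathbb E[e_tf(z)]=k_t(z).\tag{1}$$
Observing $z$ after $t$ rounds replaces $C_t$ by
$$C_t-\frac{k_t(z)k_t(z)^\top}{\sigma_t^2(z)+\rho^2(z)}.\tag{2}$$

Sums over $s$ and $t$ run from $0$ to $n-1$. For a probability vector $(\alpha_t)$ we write $p_t=\sum_{s>t}\alpha_s$, with $p_{-1}=1$. Two independent draws from $\alpha$ both exceed $t$ with probability $p_t^2$. Hence any numbers $a_0,\dots,a_n$ satisfy
$$\sum_{s,t}\alpha_s\alpha_t\,a_{s\wedge t}=a_0+\sum_tp_t^2\,(a_{t+1}-a_t).\tag{3}$$

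## B Proofs

### B.1 A Substitute for Submodularity

The following inequality holds along every sequence, greedy or not.

**Lemma B.1.** *Let $\psi$ be admissible, let $x_1,\dots,x_n\in\mathcal S$, and put $g_t=\Delta_t(x_{t+1})$. For every probability vector $\alpha$ and every design $B$,*
$$\psi(B)\le\sum_tp_t^2g_t+n\sum_{z\in B}c_n(z)\sum_t\alpha_t^2\Delta_t(z).\tag{4}$$

*Proof.* Both sides are linear in $\psi$, so we may assume that $\psi$ is elementary. Let $C_B=\mathrm{Var}[F\mid y_B]$.

- If $\Phi=\operatorname{tr}$, put $T_t=I$.
- If $\Phi=\log\det$, all posterior covariances of $F$ are positive definite because the noise variances are positive. The objective is unchanged by invertible linear maps of $F$, so we may assume $C_B=I$. Put $T_t=C_t^{-1/2}$.

In both cases let $Z=\sum_t\alpha_tT_te_t$.

*Step 1: duality.* Write $\mathbb E[F\mid y_B]=\sum_{z\in B}w_zy_z$ with $w_z\in\mathbb R^d$, and let $b=\sum_{z\in B}w_zf(z)$. Then
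$$\begin{aligned}
\operatorname{tr}C_B&\overset{(i)}=\mathbb E|F-b|^2+\sum_{z\in B}\rho^2(z)|w_z|^2\\
&\overset{(ii)}\ge2\,\mathbb E\langle Z,F\rangle-\mathbb E|Z|^2+\sum_{z\in B}\Big(\rho^2(z)|w_z|^2-2\langle w_z,\mathbb E[Zf(z)]\rangle\Big)\\
&\overset{(iii)}\ge2\,\mathbb E\langle Z,F\rangle-\mathbb E|Z|^2-\sum_{z\in B}\frac{|\mathbb E[Zf(z)]|^2}{\rho^2(z)},
\end{aligned}\tag{5}$$
where $(i)$ uses independence of the noise; $(ii)$ is $\mathbb E|F-b-Z|^2\ge0$; and $(iii)$ completes the square in $w_z$.

*Step 2: marginal gains control the last term.* Put $q=|T_tk_t(z)|^2/(\sigma_t^2(z)+\rho^2(z))$. By (2), $\Delta_t(z)$ equals $q$ for the trace and $-\log(1-q)\ge q$ for the log-determinant. Hence (1) and Cauchy–Schwarz give
$$\frac{|\mathbb E[Zf(z)]|^2}{\rho^2(z)}\le\Bigg(\sum_t\alpha_t\sqrt{\Delta_t(z)}\sqrt{1+\frac{\sigma_t^2(z)}{\rho^2(z)}}\Bigg)^2\le n\,c_n(z)\sum_t\alpha_t^2\Delta_t(z).\tag{6}$$

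*Step 3: the remaining terms.* We claim that
$$2\,\mathbb E\langle Z,F\rangle-\mathbb E|Z|^2-\operatorname{tr}C_B\ \ge\ \sum_{s,t}\alpha_s\alpha_t\Phi(C_{s\wedge t})-\Phi(C_B).\tag{7}$$
For the trace, this is an equality by (1), since $C_s+C_t-C_{s\vee t}=C_{s\wedge t}$.

For the log-determinant, put $R_t=C_t^{1/2}$ and $Q=\sum_t\alpha_tR_t$. The square root is operator monotone, so $R_0\succeq\dots\succeq R_{n-1}\succ0$. By (1),
$$\mathbb E\langle Z,F\rangle=\operatorname{tr}Q\ge d+\log\det Q,\qquad \mathbb E|Z|^2=\sum_{s,t}\alpha_s\alpha_t\operatorname{tr}\big(R_{s\wedge t}^{-1}R_{s\vee t}\big).$$
Since $\operatorname{tr}C_B=d$ and $\Phi(C_B)=0$, Lemma B.5 below gives (7).

By (3), the right side of (7) equals $\psi(B)-\sum_tp_t^2g_t$. Combining (5), (6) and (7) proves (4). ∎

### B.2 Proof of Theorem 3.1

**Lemma B.2 (Sine weights).** *For $\beta\in(0,\pi/2]$ there is a probability vector $\alpha$ with*
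$$\alpha_t^2\le\frac{\beta^2}{n^2}\Big(\frac1{\sin^2\beta}-p_t^2\Big)\qquad\text{for }0\le t<n.$$

*Proof.* Let $\varphi_t=\beta(n-1-t)/n$ and $p_t=\sin\varphi_t/\sin\beta$ for $-1\le t<n$. These numbers decrease from $1$ to $0$, so $\alpha_t=p_{t-1}-p_t$ is a probability vector with tails $p_t$. Concavity of the sine gives $\alpha_t\le(\beta/n)\cos\varphi_t/\sin\beta$. Squaring yields the claim. ∎

For $\beta=\pi/2$ and any $h_t\ge0$, Cauchy–Schwarz gives
$$\Big(\sum_t\alpha_t\sqrt{h_t}\Big)^2\le\frac{\pi^2}{4n}\sum_t(1-p_t^2)\,h_t.\tag{8}$$

We prove Theorem 3.1 in a form that allows inexact maximization.

**Proposition B.3.** *Let $\psi$ be admissible, $\omega\ge1$ and $\epsilon\ge0$. Suppose $\Delta_t(z)\le\omega g_t+\epsilon$ for all $t<n$ and $z\in B$. If $c\ge c_n(B)$ and $\beta\in(0,\pi/2]$ satisfy $\omega c\beta^2\le n$, then*
$$\psi(X_n)\ge\sin^2(\beta)\,\psi(B)-\beta^2c\,\epsilon.$$

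*Proof.* With the sine weights,
$$\begin{aligned}
\psi(B)&\overset{(i)}\le\sum_tp_t^2g_t+nc\sum_t\alpha_t^2(\omega g_t+\epsilon)\\
&\overset{(ii)}\le\sum_tp_t^2g_t+\sum_t\Big(\frac1{\sin^2\beta}-p_t^2\Big)g_t+\frac{\beta^2c\,\epsilon}{\sin^2\beta}
\overset{(iii)}=\frac{\psi(X_n)+\beta^2c\,\epsilon}{\sin^2\beta},
\end{aligned}$$
where $(i)$ is Lemma B.1; $(ii)$ uses Lemma B.2, $g_t\ge0$ and $\omega c\beta^2\le n$; and $(iii)$ uses $\sum_tg_t=\psi(X_n)$. ∎

*Proof of Theorem 3.1.* The greedy rule satisfies the hypothesis with $\omega=1$ and $\epsilon=0$. Take $c=c_n(B)$ and $\beta=\min\{\sqrt{n/c},\pi/2\}$. This proves the general statement. The statement for ITL follows because $\mathsf s$ is nondecreasing and $c_n(B)\le(1+\kappa)m$ when $|B|\le m$. ∎

### B.3 Proof of Theorem 3.2

The instance has $n$ decoys and two useful points whose nuisances cancel. The decoys are tuned so that ITL always slightly prefers a new one.

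*The instance.* Fix $\theta\in(0,1)$ and numbers $u_1\ge\dots\ge u_{n+1}=1$, and put $v_j=1-u_{j+1}/u_j$. Let $\zeta,\xi_0,\dots,\xi_n$ be independent standard Gaussians, and define
$$b=\frac{\xi_0}n+\sum_{j=1}^nv_j\xi_j,\qquad V=\mathrm{Var}[b],\qquad U=\sum_{j=1}^nu_j^2.$$
In both parts, $u_1$ will be independent of $n$ and $V=O(1/n)$. Take $\mathcal A=\{a\}$, $\mathcal S=\{x_1,\dots,x_n,z_+,z_-\}$, $\rho^2=1/\kappa$, and
$$f(a)=n\xi_0+\sum_{j=1}^nu_j\xi_j,\qquad f(x_j)=\xi_j,\qquad f(z_\pm)=\theta b\pm\sqrt{1-\theta^2V}\,\zeta.$$

*The choices of ITL.* With one target, ITL maximizes the reduction in the variance of $f(a)$. Suppose it has observed $x_1,\dots,x_{j-1}$ once each. Each observed $\xi_i$ then has posterior variance $r=1/(1+\kappa)$. Since $u_iv_i=u_i-u_{i+1}$, the posterior covariance of $f(a)$ and $b$ is
$$u_j+r(u_1-u_j)\le u_j\big(1+r(u_1-1)\big).$$
The possible variance reductions are as follows.

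- A new decoy $x_i$, $i\ge j$, gives $u_i^2/(1+\rho^2)$. This is largest at $i=j$.
- A repeated decoy gives $r^2u_i^2/(r+\rho^2)\le ru_1^2/(1+\rho^2)$.
- A useful point gives at most $\theta^2u_j^2(1+r(u_1-1))^2/(1+\rho^2-V)$.

Assume
$$ru_1^2<1\qquad\text{and}\qquad\theta\big(1+r(u_1-1)\big)<1.\tag{9}$$
Then, for large $n$, ITL observes $x_1,\dots,x_n$ in order, up to permuting decoys with equal $u_j$. Its total variance reduction is $U/(1+\rho^2)$.

*The competitor.* Observe each of $z_\pm$ exactly $m/2$ times. The average observation is $\theta b$ plus noise of variance $\rho^2/m$. Since $\mathrm{Cov}[f(a),b]=u_1$, this average alone reduces the variance by
$$\frac{u_1^2}{V+\rho^2/(\theta^2m)}.$$
Both reductions are $O(n)$, whereas $\mathrm{Var}[f(a)]\ge n^2$. The ratio of the corresponding information gains is therefore $1+o(1)$ times the ratio of the reductions. As $\rho^2/(1+\rho^2)=1/(1+\kappa)$, letting $m\to\infty$ gives
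$$\frac{\mathrm I(f_{\mathcal A};y_{X_n})}{\gamma_{\mathcal A,\mathcal S}(m)}\le(1+o(1))\,\frac{U}{nu_1^2}\Big(nV+\frac{\tau}{\theta^2}\Big).\tag{10}$$

*Part (i).* Put $\beta=\sqrt\tau$, $\varphi_j=\beta(n+1-j)/n$ and $u_j=1/\cos\varphi_j$. Then $u_1=1/\cos\beta$, so for fixed $\theta$ condition (9) holds for all large $\kappa$. Uniformly in $j$, we have $nv_j=\beta\tan\varphi_j+O(1/n)$. Riemann sums give
$$\frac Un\to\frac{\tan\beta}\beta,\qquad nV\to\beta\tan\beta-\beta^2.\tag{11}$$
The right side of (10) thus tends to
$$\sin^2\beta+(\theta^{-2}-1)\,\beta\sin\beta\cos\beta.$$
Choose $\theta$ close enough to one.

*Part (ii).* Take all $u_j=1$. Then $V=n^{-2}$, condition (9) holds for every $\kappa$, and the right side of (10) tends to $\tau/\theta^2$. Again choose $\theta$ close to one. ∎

#### B.3.1 Application to the Orthogonal Greedy Algorithm

Consider a dictionary of unit vectors in a real Hilbert space. The orthogonal greedy algorithm repeatedly selects an element with the largest absolute inner product with the residual, and then projects $F$ onto the span of all selected elements. Let $e_t$ be the residual after $t$ steps.

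**Corollary B.4.** *If $h$ is a combination of dictionary elements whose absolute coefficients sum to at most $W$, then*
$$\|e_n\|^2\le\|F-h\|^2+\frac{\pi^2}4\cdot\frac{W^2}n.$$
*The constant $\pi^2/4$ cannot be lowered.*

*Proof.* Put $g_t=\|e_t\|^2-\|e_{t+1}\|^2$. Every dictionary element $\chi$ satisfies $\langle e_t,\chi\rangle^2\le g_t$. Let $Z=\sum_t\alpha_te_t$, with the sine weights for $\beta=\pi/2$. As in the trace case of Lemma B.1,
$$\|F-h\|^2\ge2\langle Z,F-h\rangle-\|Z\|^2\ge\|F\|^2-\sum_tp_t^2g_t-2W\sum_t\alpha_t\sqrt{g_t}.$$
By (8) and the AM–GM inequality, $2W\sum_t\alpha_t\sqrt{g_t}\le\sum_t(1-p_t^2)g_t+\pi^2W^2/(4n)$. This proves the bound.

For sharpness, take the instance of part (i), with $F=f(a)$ and dictionary $\{f(x):x\in\mathcal S\}\subset L^2$. The algorithm selects $\xi_1,\dots,\xi_n$ because $\theta u_j<u_j$. Take $h=(U/u_1)\,b$, for which we may use $W=U/(\theta u_1)$. By (11),
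$$\frac{n\big(\|e_n\|^2-\|F-h\|^2\big)}{W^2}=\theta^2\Big(\frac{nu_1^2}U-nV\Big)\to\theta^2\big(\beta\cot\beta+\beta^2\big).$$
Let $\theta\to1$ and $\beta\to\pi/2$. ∎

### B.4 Proof of Theorem 3.3

*Upper bound.* The locations chosen by ITL do not depend on the labels, and $\mu_n(a)=\sum_iw_iy_i$ with deterministic weights. For $\|f^\star\|_k\le1$, its mean squared error is at most
$$\Big\|k(\cdot,a)-\sum_iw_ik(\cdot,x_i)\Big\|_k^2+\rho^2|w|^2=\sigma_n^2(a).$$

*A hard function.* We may assume $k(a,a)>0$. Work in the Gaussian model with $F=f(a)$. Put $V_t=\sigma_t^2(a)>0$ and $h_t=V_{t+1}^{-1}-V_t^{-1}$. With the sine weights for $\beta=\pi/2$, define
$$Z=\sqrt{V_n}\sum_t\alpha_t\frac{e_t}{V_t},\qquad u(x)=\mathbb E[Zf(x)].$$
The standard isometry between $\mathcal H_k$ and the closed linear span of $f$ gives $u\in\mathcal H_k$ and $\|u\|_k^2\le\mathbb EZ^2$. By (1) and (3),
$$u(a)^2=V_n,\qquad\|u\|_k^2\le V_n\sum_{s,t}\frac{\alpha_s\alpha_t}{V_{s\wedge t}}=V_n\Big(\frac1{V_0}+\sum_tp_t^2h_t\Big).$$
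For $z\in\mathcal S$, the greedy choice and (2) give
$$k_t(z)^2\le(1+\kappa)\rho^2(V_t-V_{t+1})\le(1+\kappa)\rho^2V_t^2h_t.$$
Put $\ell=m\max_{z\in\mathcal S}u(z)^2/\rho^2$. By (8) and the assumption on $n$,
$$\ell\le m(1+\kappa)V_n\Big(\sum_t\alpha_t\sqrt{h_t}\Big)^2\le\frac{V_n}{e}\sum_t(1-p_t^2)h_t.$$
Since $V_0^{-1}+\sum_th_t=V_n^{-1}$, it follows that $\|u\|_k^2+e\ell\le1$.

Set $\theta^2=1/(1-(e-1)\ell)$. Then $\|\theta u\|_k\le1$ and $\theta^2\ell\le1$. Convexity of the exponential on $[0,1]$ gives
$$\theta^2=1+(e-1)\theta^2\ell\ge\exp(\theta^2\ell).\tag{12}$$

*Two hypotheses.* Fix any procedure with $m$ observations. Let $q_\pm$ be the densities of its transcript, including its internal randomness, under $f^\star=\pm\theta u$. An observation at $z$ has Hellinger affinity $\exp(-\theta^2u(z)^2/(2\rho^2))$ between the two hypotheses. Integrating out the observations from last to first therefore gives $\int\sqrt{q_+q_-}\ge\exp(-\theta^2\ell/2)$.

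The average risk of any estimator under the two hypotheses satisfies
$$\text{risk}\overset{(i)}\ge\theta^2V_n\int\frac{2q_+q_-}{q_++q_-}\overset{(ii)}\ge\theta^2V_n\Big(\int\sqrt{q_+q_-}\Big)^2\overset{(iii)}\ge V_n,$$
where $(i)$ minimizes over the estimate for each transcript; $(ii)$ is Cauchy–Schwarz; and $(iii)$ uses the affinity bound and (12). Hence $\mathfrak M_m\ge\sigma_n^2(a)$. ∎

### B.5 Proof of Theorem 4.1

*Part (i).* Let the coordinates of a standard Gaussian vector $\xi$ form an orthonormal basis of the span of $f_{\mathcal S}$. Put $\phi(a)=\mathbb E[\xi f(a)]$, so that $|\phi(a)|\le1$. Let $\Sigma=\int\phi\phi^\top dP$, and let $\hat\Sigma_t$ be its empirical version on the references used in round $t+1$.

Fix a design $X_t$ and a candidate $z$. The residual $y_z-\mathbb E[y_z\mid y_{X_t}]$, scaled to unit variance, equals $\langle q,\xi\rangle$ plus observation noise, for some $q$ with $|q|\le1$. Observing $z$ reduces the variance at $a$ by $\langle q,\phi(a)\rangle^2$. Its population gain is therefore $\Delta_t(z)=q^\top\Sigma q$, and its empirical gain is $\hat\Delta_t(z)=q^\top\hat\Sigma_tq$.

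Let $\lambda=10\log(16Kn/\delta)/K$. By Lemma B.6 and a union bound, with probability at least $1-\delta$ every round satisfies
$$\Sigma\preceq2\hat\Sigma_t+\lambda I\qquad\text{and}\qquad2\hat\Sigma_t\preceq3\Sigma+\lambda I.$$
These bounds hold for all $q$ simultaneously, so the dependence of $X_t$ on the references is harmless. On this event, for every $z\in\mathcal S$,
$$\Delta_t(z)\le2\hat\Delta_t(z)+\lambda\le2\hat\Delta_t(x_{t+1})+\lambda\le3g_t+2\lambda.$$
The objective $\psi=\mathcal R(\emptyset)-\mathcal R$ is admissible. Apply Proposition B.3 to an optimal $B$, with $\omega=3$, $\epsilon=2\lambda$, $c=(1+\kappa)m$ and $\beta=\pi/2$. This gives
$$\mathcal R(X_n)\le\mathcal R_m^\star+\frac{\pi^2}2(1+\kappa)m\lambda,$$
and $5\pi^2<50$.

*Part (ii).* Put $\vartheta=\kappa/(1+\kappa)$, $\Lambda=4r/\vartheta$, $N=M/m$, and
$$J=\Big\lceil\frac{16\Lambda\log\Lambda}{\vartheta}\cdot\frac N{\log N}\Big\rceil.$$
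Let $\mathcal X=\mathcal S=[m]\times[J]$, with independent standard Gaussian function values and $\rho^2=1/\kappa$. Draw $j_1,\dots,j_m$ independently and uniformly from $[J]$. Let $P$ give mass $\Lambda q$ to each *heavy* point $(i,j_i)$ and mass $q$ to every other point, where $q=1/(m(J-1+\Lambda))$.

Observing each heavy point once reduces the risk by $m\Lambda q\vartheta$. A design of size at most $rm$ that contains $H$ distinct heavy points reduces it by at most $q(rm+\Lambda H)$. We show that $\mathbb EH\le m\vartheta/4$ when $N$ is large.

Let $i$ be uniform on $[m]$. The event $(i,j_i)\in X$ has probability $\mathbb EH/m$. If $j_i$ is replaced by an independent uniform index, the probability is at most $r/J$. The KL divergence between these two laws of $(i,j_i,X)$ is the average over $i$ of $\mathrm I(j_i;X)$.

The function values and the noise are independent of $P$, so $X$ depends on $P$ only through the references. Hence $\mathrm I(j_i;X)$ is at most the divergence between two laws of the references that differ only in $j_i$, which is
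$$Mq(\Lambda-1)\log\Lambda\le\frac{N\Lambda\log\Lambda}J\le\frac\vartheta{16}\log N.$$
Applying the data processing inequality to the event above yields
$$\frac{\mathbb EH}m\,\log\frac Jr\le\log2+\frac\vartheta{16}\log N.$$
For large $N$ we have $\log(J/r)\ge\frac12\log N$, and so $\mathbb EH\le m\vartheta/4$.

Averaged over $P$, the excess risk is therefore at least
$$\frac{m\Lambda q\vartheta}2=\frac{2r}{J-1+\Lambda}\ge c\,\frac{\log N}N,$$
with $c$ depending only on $\kappa$ and $r$. Some $P$ attains at least this average. ∎

### B.6 Useful Facts and Inequalities

**Lemma B.5.** *Let $R_0\succeq\dots\succeq R_{n-1}\succ0$ be $d\times d$ matrices, and let $\alpha$ be a probability vector. Then*
$$\sum_{s,t}\alpha_s\alpha_t\Big[\operatorname{tr}\big(R_{s\wedge t}^{-1}R_{s\vee t}\big)-d+2\log\det R_{s\wedge t}\Big]\le2\log\det\sum_t\alpha_tR_t.$$

*Proof.* Define a step function on $(0,1]$ by $R(u)=R_t$ for $u\in(p_t,p_{t-1}]$. It is nondecreasing in the Loewner order, so its running mean $Q(u)=u^{-1}\int_0^uR$ satisfies $0\prec Q(u)\preceq R(u)$. Write the double sum as an integral over the unit square and use symmetry. The left side becomes
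$$\int_0^12u\Big[\operatorname{tr}(R^{-1}Q)-d+2\log\det R\Big]du.$$

For $x\in(0,1]$ we have $x-2\log x\le1/x$. Indeed, $1/x-x+2\log x$ vanishes at $1$ and has derivative $-(1-1/x)^2$. The eigenvalues of $R^{-1}Q$ lie in $(0,1]$, and summing over them gives
$$\operatorname{tr}(R^{-1}Q)+2\log\det R\le\operatorname{tr}(Q^{-1}R)+2\log\det Q.$$
Away from finitely many points, $Q'=(R-Q)/u$. The integrand is therefore at most
$$2u\Big[\operatorname{tr}(Q^{-1}R)-d+2\log\det Q\Big]=\frac{\mathrm d}{\mathrm du}\Big[2u^2\log\det Q(u)\Big].$$
The function $Q$ is continuous, piecewise smooth and constant near $0$. The integral is thus at most $2\log\det Q(1)$, which is the right side of the claim. ∎

The last lemma is a standard consequence of matrix concentration.

**Lemma B.6.** *Let $\phi_1,\dots,\phi_K$ be i.i.d. vectors of norm at most one. Let $\Sigma$ be their second-moment matrix and $\hat\Sigma$ its empirical version. For $\delta\in(0,1)$ and $\lambda=10\log(16K/\delta)/K$, with probability at least $1-\delta$,*
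$$\tfrac12(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq\tfrac32(\Sigma+\lambda I).$$

*Proof.* We use the symmetric case of Tropp (2015, Theorem 7.3.1). If $S_i$ are independent centered symmetric matrices with $\|S_i\|\le L$ and $\sum_i\mathbb ES_i^2\preceq V$, then for $t\ge\|V\|^{1/2}+L/3$,
$$\mathbb P\Big(\Big\|\sum_iS_i\Big\|\ge t\Big)\le\frac{8\operatorname{tr}V}{\|V\|}\exp\Big(\frac{-t^2/2}{\|V\|+Lt/3}\Big).$$

Put $Y_i=(\Sigma+\lambda I)^{-1/2}\phi_i\phi_i^\top(\Sigma+\lambda I)^{-1/2}$, $S_i=(Y_i-\mathbb EY_i)/K$ and $v=1/(K\lambda)\le1/27$. Then $\|S_i\|\le v$ and $\sum_i\mathbb ES_i^2\preceq v\,\mathbb EY_1$. Moreover, $\mathbb EY_1\preceq I$ and $\operatorname{tr}\mathbb EY_1\le1/\lambda$.

Obtain $V$ by raising the largest eigenvalue of $v\,\mathbb EY_1$ to $v$. Then $\operatorname{tr}V/\|V\|\le1+1/\lambda\le2K$. At $t=1/2$, the failure probability is at most $16K\exp(-3K\lambda/28)\le\delta$. The event $\|\sum_iS_i\|\le1/2$ is the claimed two-sided bound. ∎
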